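# The best point of the discrete central path in state constrained elliptic control: error estimates beyond first order for thin active sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Is the end point of a discrete central path its most accurate point? We show that it need not be, for distributed elliptic control with a pointwise state constraint and linear finite elements on quasi-uniform meshes. Suppose that the optimal state touches the bound quadratically along a smooth closed hypersurface, with a sufficiently regular slack and a positive, regular multiplier density. Then a rational barrier of order $k\ge2$, stopped at a suitable mesh dependent parameter, gives the control error $O(h^{6/5}|\log h|^{3/5})$. Under weaker regularity assumptions, some order above one persists for quadratic contact on a subset of such a hypersurface. Both results hold for exact quadrature and for the trapezoidal rule. For the latter, a planar example shows that no a-priori parameter choice improves the exponent $6/5$ on all quasi-uniform meshes. In the same example, on suitable meshes, the end point and the entire logarithmic barrier path have error at least $ch$.

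**Keywords** Elliptic optimal control · State constraints · Rational barrier functions · Sharp error estimates

## 1 Introduction and basic results

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron, and let $V$ be $H^1_0(\Omega)$ or $H^1(\Omega)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Let $a$ be the bilinear form of $A=-\Delta+I$, and define $\mathcal Gw\in V$ by $a(\mathcal Gw,\psi)=(w,\psi)$ for all $\psi\in V$. Then $\mathcal G:L^2(\Omega)\to H^2(\Omega)\subset C(\overline\Omega)$ is bounded. Given $\alpha>0$, $y_0\in L^2(\Omega)$ and $\overline y\in W^{2,\infty}(\Omega)$, consider

$$\min_{w\in L^2(\Omega)}J(w)=\tfrac12\|\mathcal Gw-y_0\|^2+\tfrac\alpha2\|w\|^2\quad\text{subject to }\mathcal Gw\le\overline y.\tag{1.1}$$

Denote the solution by $u$, its state by $y=\mathcal Gu$ and its slack by $s=\overline y-y$. Under a Slater condition there is a measure $\lambda\ge0$, supported in $\{s=0\}$, with

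$$J'(u)+\mathcal G^*\lambda=0;\tag{1.2}$$

see [11, Theorem 1.5].

We use the discretization of Hinze and Schiela [11]. Let $V_h\subset V$ consist of linear finite elements on a quasi-uniform simplicial mesh with element diameters comparable to $h$. Let $\mathcal G_h$ be the Galerkin approximation of $\mathcal G$, and let $J_h$ be $J$ with $\mathcal G_h$ in place of $\mathcal G$. For $\mu>0$ the barrier function of order $k$ is

$$b(\zeta)=-\mu\log\zeta\quad(k=1),\qquad b(\zeta)=\frac{\mu^k}{k-1}\zeta^{1-k}\quad(k>1),$$

with $b(\zeta)=+\infty$ for $\zeta\le0$. The *discrete central path* consists of the solutions $u_h^\mu$ of

$$\min_{w\in L^2(\Omega)}J_h(w)+\int b(\overline y-\mathcal G_hw)\,d\sigma_h.\tag{1.3}$$

Here $\sigma_h$ is either Lebesgue measure (*exact quadrature*) or the nodal measure given by $\int f\,d\sigma_h=\int_\Omega I_hf\,dx$ (*trapezoidal rule*), where $I_h$ is nodal interpolation. The end point $u_h^0$ minimizes $J_h$ subject to $\mathcal G_hw\le\overline y$ on $\operatorname{supp}\sigma_h$.

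The strongest estimate in [11], proved for smooth settings with uniformly bounded controls, is

$$\|u-u_h^\mu\|\le C\big(\sqrt\mu+h|\log h|\big).$$

It suggests $\mu\sim h^2$, so that the barrier does not spoil the accuracy of the end point. We ask whether a larger $\mu$ can give a *higher* order than the end point has. The answer is yes for active sets of the following kind.

**Assumption 1.1** There are a compact $C^\infty$ hypersurface $\Gamma\subset\Omega$ without boundary and numbers $c_s>0$, $\theta\in(0,1)$ such that

1. $s\ge c_s\operatorname{dist}(\cdot,\Gamma)^2$ on $\overline\Omega$, and $s$ is of class $C^{2,\theta}$ near $\Gamma$;
2. $\lambda=\gamma\,dS$ on $\Gamma$, where $\gamma\in W^{\theta,1}(\Gamma)$ and $\gamma\in L^p(\Gamma)$ for all $p<2$.

**Assumption 1.2** Assumption 1.1 holds, $s=0$ on $\Gamma$, and $s$ is of class $C^{2,1}$ near $\Gamma$. Moreover $\gamma>0$, and both $\gamma$ and the second normal derivative $\partial_\nu^2s$ belong to $C^2(\Gamma)$.

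*Remark 1.3* Condition 1 implies the Slater condition, since one can subtract from $y$ a smooth bump that is positive on $\Gamma$. Assumption 1.1 does not require strict complementarity. The active set may be an arc or a surface patch, and $\gamma$ may have an inverse square root singularity at its edge, as in the slit solution of the biharmonic obstacle problem (cf. [1]). Multipliers carried by curves are discussed in [2]. Active sets with interior points are not covered here.

Throughout we put

$$\varepsilon_h=h^2|\log h|,\qquad\beta=2k-1,\qquad\delta=\mu^{k/\beta}.$$

The barrier spreads the multiplier over a layer of width $\delta$ around $\Gamma$. Section 2 describes this layer, and Sect. 3 carries the description over to (1.3). In Sect. 4 we deduce, for $k\ge2$ under Assumption 1.2,

$$\|u-u_h^\mu\|\le C\Big(\delta^{3/2}+\frac{\varepsilon_h}{\delta}\Big)\qquad\text{if }K\varepsilon_h\le\delta^2\le1,\tag{1.4}$$

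with a suitable constant $K$, and a weaker bound under Assumption 1.1. Section 5 derives the resulting parameter choices. Section 6 shows, for a planar example and the trapezoidal rule, that (1.4) is sharp up to the logarithm over the class of quasi-uniform meshes.

We turn to earlier work. For the unregularized problem with linear elements, the best estimates known to us on general quasi-uniform meshes are of first order up to logarithms. They are due to Casas, Mateos and Vexler [6] and to Brenner, Gedicke and Sung [4]; see also the survey [3]. The bound $\sqrt\mu$ for the continuous path is due to Schiela [15], who uses rational barriers to obtain strict feasibility. Parameter couplings for other regularizations appear in [8, 10], and for a barrier method in contact problems in [7]. These couplings aim to retain the order of the underlying discretization. Hintermüller, Schiela and Wollner [9] relate Moreau–Yosida rates to the structure of the solution near the active set. The first order error caused by nodes that miss the contact set is familiar from semi-infinite programming [16]. Lemma 3.1 is a duality gap estimate of a standard type, cf. [12].

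Constants $c,C,K,h_0>0$ may depend on the problem, on $k$ and on the quasi-uniformity constants, but not on $h$ or $\mu$.

## 2 The regularized problem

In Sects. 2–5 we suppose that Assumption 1.1 holds, that $k\ge2$, and that $0<\delta\le1$. Thus $\beta\ge3$ and $\mu^k=\delta^\beta\le\delta^3$. We construct a control and a multiplier that almost satisfy the optimality conditions of the barrier problem.

Fix tubular neighbourhoods $D\Subset D'\Subset D''\Subset\Omega$ of $\Gamma$. We take them so thin that the assumed regularity of $s$ and the normal coordinates $x=\xi+t\nu(\xi)$, $\xi\in\Gamma$, are available on $\overline{D''}$. Write $D=\{|t|<t_0\}$ and $dx=j\,dt\,dS$, where $j=1+O(|t|)$ and $j\ge c$.

Put $\kappa=\max\{c_s,\frac12\partial_\nu^2s\}$ on $\Gamma$. At every active point $\xi$,

$$s(\xi,t)=\kappa(\xi)t^2+O(|t|^{2+\theta}).\tag{2.1}$$

For $m>0$ define the profile

$$P_m(\xi,t)=\delta^\beta\big(\delta^2m^{-2/\beta}+\kappa(\xi)t^2\big)^{-k},\qquad P_0=0.$$

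It is even in $t$ and increasing in $m$. Scaling gives, for $0\le n<\beta$,

$$\int_{\mathbb R}|t|^nP_m\,dt=C_n\kappa^{-(n+1)/2}\delta^nm^{1-n/\beta},\qquad C_n=\int_{\mathbb R}\frac{|r|^n\,dr}{(1+r^2)^k}.\tag{2.2}$$

Set $g=\gamma\sqrt\kappa/C_0$, so that $\int_{\mathbb R}P_g\,dt=\gamma$. Then $g\in L^p(\Gamma)$ for all $p<2$. After halving $\theta$ we may assume $\theta<1/2$ and $g\in W^{\theta,1}(\Gamma)$.

**Definition 2.1** A positive function $\tilde g\in C^2(\Gamma)$, which may depend on $\delta$, is *admissible* if, with $\Phi=\tilde g^{-2/\beta}$,

$$\|\tilde g\|_{L^{16/9}(\Gamma)}+\delta^{1/2}\|\Phi\|_{C^2(\Gamma)}\le M$$

for a fixed $M$. Subsequent constants may depend on $M$.

Extend $\Phi$ constantly along normals, and fix $0\le\chi\in C_c^\infty(D'')$ with $\chi=1$ on $D$. Define

$$v=u-\delta^2A(\chi\Phi),\qquad z=\overline y-\mathcal Gv=s+\delta^2\chi\Phi,\qquad F=\mu^kz^{-k},$$

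$$\Lambda=P_g/j\ \text{ in }D,\qquad\Lambda=0\ \text{ elsewhere}.$$

With $q=\delta^2\Phi+\kappa t^2$ we have $P_{\tilde g}=\mu^kq^{-k}$. Assumption 1.1 gives

$$z\ge\delta^2\Phi\ \text{ and }\ z\ge cq\ \text{ in }D,\qquad z\ge c\ \text{ outside }D,\qquad\|z\|_{C^2(D'')}\le C.\tag{2.3}$$

**Lemma 2.2** *For admissible $\tilde g$ and all $f\in H^1(\Omega)$,*

$$\|v-u\|+\|J'(v)+\mathcal G^*\Lambda\|\le C\delta^{3/2},\tag{2.4}$$

$$\int_\Omega\frac Fz\le\frac C{\delta^2},\qquad\|\Lambda\|_{L^{3/2}}\le C\delta^{-1/3},\qquad\int_\Omega\frac{\Lambda|f|}{\sqrt z}\le\frac C\delta\|f\|_{H^1}.\tag{2.5}$$

*Proof* Admissibility gives the bound on $v-u$. For $\psi\in H^2(\Omega)$, evenness of $P_g$ yields

$$\int_\Omega\Lambda\psi-\int_\Gamma\gamma\psi=\int_\Gamma\Big[\int_{|t|<t_0}P_g\big(\psi(\xi,t)-\psi(\xi,0)-t\partial_t\psi(\xi,0)\big)dt-\psi(\xi,0)\int_{|t|>t_0}P_g\,dt\Big]dS.$$

The Taylor remainder is at most $|t|^{3/2}\|\partial_t^2\psi(\xi,\cdot)\|_{L^2(-t_0,t_0)}$. By (2.2) with $n=3/2$, the bracket is therefore bounded in modulus by

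$$C\delta^{3/2}g^{1-3/(2\beta)}\|\psi(\xi,\cdot)\|_{H^2(-t_0,t_0)}.$$

Since $g\in L^{2-3/\beta}(\Gamma)$, we obtain $\|\mathcal G^*(\Lambda-\lambda)\|\le C\delta^{3/2}$. Together with (1.2), this proves (2.4).

By (2.2) and (2.3), $\int_DF/z\le C\delta^{-2}\int_\Gamma\tilde g^{1+2/\beta}$, and $F/z$ is bounded outside $D$. Next, $\sup_tP_g=\delta^{-1}g^{1+1/\beta}$ gives

$$\int_\Omega\Lambda^{3/2}\le C\delta^{-1/2}\int_\Gamma g^{3/2+1/(2\beta)}.$$

The exponents of $\tilde g$ and $g$ are at most $5/3$, so the first two bounds in (2.5) follow.

For the third, let $f^*(\xi)=\sup_{|t|<t_0}|f(\xi,t)|$. The fundamental theorem of calculus and the embedding $H^1\subset L^6$ give

$$\int_\Gamma(f^*)^4\le C\int_D\big(|f|^4+|f|^3|\nabla f|\big)\le C\|f\|_{H^1}^4.$$

By Hölder's inequality,

$$\int_\Omega\frac{\Lambda|f|}{\sqrt z}\le\frac1\delta\int_\Gamma\gamma\tilde g^{1/\beta}f^*\le\frac1\delta\|\gamma\|_{L^{16/9}}\|1+\tilde g\|_{L^{16/9}}^{1/3}\|f^*\|_{L^4}.\qquad\square$$

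The mismatch between the trial multiplier $\Lambda$ and the barrier force $F$ is measured by

$$\mathcal H^2=\int_\Omega z\big(\sqrt\Lambda-\sqrt F\big)^2dx.$$

**Lemma 2.3** *For admissible $\tilde g$,*

$$\mathcal H^2\le C\delta^2\int_\Gamma\Phi|g-\tilde g|\,dS+C\delta^{2+2\theta}.\tag{2.6}$$

*Under Assumption 1.2 the choice $\tilde g=g$ is admissible and gives $\mathcal H\le C\delta^{3/2}$.*

*Proof* The complement of $D$ contributes at most $C\mu^k\le C\delta^3$. In $D$ we integrate along each normal.

If $g(\xi)=0$, the integrand is $zF\le CqP_{\tilde g}$. By (2.2), its integral is at most $C\delta^2\Phi\tilde g=C\delta^2\Phi|g-\tilde g|$.

Almost every $\xi$ with $g(\xi)>0$ is active. There (2.1) and (2.3) give $z/q=1+O(|t|^\theta)$ and $c\le z/q\le C$. Insert $\sqrt{P_{\tilde g}/j}$ between $\sqrt\Lambda$ and $\sqrt F$, and use $(\sqrt{P_g}-\sqrt{P_{\tilde g}})^2\le|P_g-P_{\tilde g}|$. This yields

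$$z(\sqrt\Lambda-\sqrt F)^2\le Cq|P_g-P_{\tilde g}|+C|t|^{2\theta}qP_{\tilde g}.\tag{2.7}$$

The sign of $P_g-P_{\tilde g}$ does not depend on $t$. So (2.2) bounds the integral of the first term by

$$C\delta^2\big(\Phi|g-\tilde g|+|g^{1-2/\beta}-\tilde g^{1-2/\beta}|\big)\le C\delta^2\Phi|g-\tilde g|,$$

where we used $|x^e-1|\le|x-1|$ for $x\ge0$ and $0<e<1$. The second term has integral at most $C\delta^{2+2\theta}\tilde g^{1-(2+2\theta)/\beta}$, and the exponent of $\tilde g$ lies in $(0,1)$. Integration over $\Gamma$ proves (2.6).

Under Assumption 1.2, $g$ is positive and of class $C^2$, hence admissible, and (2.7) holds with $1$ in place of $\theta$. For $\tilde g=g$ its right hand side is at most $C\delta^\beta q^{2-k}\le C\delta^3$, because $q\ge c\delta^2$ and $k\ge2$. $\square$

## 3 Error analysis for the discrete barrier problem

We use the standard estimates [5]

$$\|(\mathcal G-\mathcal G_h)w\|_{L^p}\le Ch^{2-d/2+d/p}\|w\|\quad(p=2,3,\infty),\tag{3.1}$$

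$$\|\nabla(\mathcal G-\mathcal G_h)w\|_{L^p}\le Ch^{1-d/2+d/p}\|w\|\quad(p=2,3).\tag{3.2}$$

Combined with (3.1), the interior estimate of Schatz and Wahlbin [13] gives, for small $h$,

$$\|(\mathcal G-\mathcal G_h)w\|_{L^\infty(D')}\le C\varepsilon_h\big(\|\mathcal Gw\|_{W^{2,\infty}(D'')}+\|w\|\big).\tag{3.3}$$

Put $z_h=\overline y-\mathcal G_hv$ and $F_h=\mu^kz_h^{-k}$.

**Lemma 3.1** *Suppose that $z_h>0$ on $\overline\Omega$. For $0\le\Lambda_h\in L^1(\sigma_h)$ define*

$$R_h=J_h'(v)+\mathcal G_h^*(\Lambda_h\sigma_h),\qquad\mathcal H_h^2=\int z_h\big(\sqrt{\Lambda_h}-\sqrt{F_h}\big)^2d\sigma_h.$$

*Then $\|u_h^\mu-v\|\le C(\|R_h\|+\mathcal H_h)$.*

*Proof* We have $\inf_{\zeta>0}(b(\zeta)+\Lambda_h\zeta)=\frac k{k-1}\mu\Lambda_h^{1-1/k}$. Hence, for all $\zeta>0$,

$$b(z_h)+\Lambda_hz_h-b(\zeta)-\Lambda_h\zeta\le z_hF_h\,\Psi(\Lambda_h/F_h),\qquad\Psi(x)=\frac1{k-1}+x-\frac k{k-1}x^{1-1/k}.$$

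The function $\Psi$ is continuous on $[0,\infty)$, has a double zero at $1$, and grows linearly. Therefore $\Psi(x)\le C(\sqrt x-1)^2$.

Take $w=u_h^\mu-v$ and $\zeta=z_h-\mathcal G_hw$. Optimality of $u_h^\mu$ gives

$$0\ge J_h(u_h^\mu)-J_h(v)+\int\big(b(\zeta)-b(z_h)\big)d\sigma_h\ge\frac\alpha2\|w\|^2+(R_h,w)-C\mathcal H_h^2,$$

which proves the claim. $\square$

For the rest of this section assume

$$h\le h_0,\qquad\delta^2\min_\Gamma\Phi\ge K\varepsilon_h,\tag{3.4}$$

where $K$ is sufficiently large and $h_0$ sufficiently small. By (2.3), $z\ge K\varepsilon_h$ everywhere. Then (3.3) in $D'$ and (3.1) outside $D$ give $z/2\le z_h\le2z$ on $\overline\Omega$, as well as

$$z\big(\sqrt{F_h}-\sqrt F\big)^2\le C\varepsilon_h^2\,\frac Fz\ \text{ in }D',\qquad z_hF_h\le C\delta^3\ \text{ outside }D.\tag{3.5}$$

We shall also use the consequence of Young's inequality

$$h^{3/2}\delta^{-1/3}\le(h^2/\delta)^{3/4}(\delta^{3/2})^{1/4}\le h^2/\delta+\delta^{3/2}.\tag{3.6}$$

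### 3.1 Exact quadrature

**Theorem 3.2** *Let Assumption 1.1 hold, let $k\ge2$ and $0<\delta\le1$, and let $\tilde g$ be admissible and satisfy (3.4). Then, with exact quadrature,*

$$\|u-u_h^\mu\|\le C\big(\delta^{3/2}+\mathcal H+\varepsilon_h/\delta\big).\tag{3.7}$$

*Proof* Take $\Lambda_h=\Lambda$. By (3.5) and (2.5), $\mathcal H_h$ is bounded by the right hand side of (3.7). By (3.1) and (2.5),

$$\|J_h'(v)-J'(v)\|\le Ch^2,\qquad\|(\mathcal G-\mathcal G_h)^*\Lambda\|\le Ch^{3/2}\|\Lambda\|_{L^{3/2}}\le Ch^{3/2}\delta^{-1/3}.$$

Thus (2.4) and (3.6) yield

$$\|J_h'(v)+\mathcal G_h^*\Lambda\|\le C(\delta^{3/2}+h^2/\delta).\tag{3.8}$$

Lemma 3.1 and (2.4) complete the proof. $\square$

### 3.2 The trapezoidal rule

Sampling a profile of width $\delta$ at the nodes can change its mass by $(h/\delta)^2$, which is too much for (3.7). We instead average the *ratio* of the multiplier to the barrier force.

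**Theorem 3.3** *Under the hypotheses of Theorem 3.2, estimate (3.7) also holds for the trapezoidal rule.*

*Proof* Let $x_i$ be the nodes, $\varphi_i$ the hat functions and $\omega_i=\int\varphi_i$ the weights. Define

$$\varrho=\frac{\Lambda}{I_hF},\qquad\Lambda_h(x_i)=\frac{F(x_i)}{\omega_i}\int_\Omega\varphi_i\varrho\,dx.$$

If $\operatorname{supp}\varphi_i$ misses $D$, then $\Lambda_h(x_i)=0$. By (3.5), these nodes contribute at most $C\delta^3$ to $\mathcal H_h^2$. The patches of the remaining nodes lie in $D'$.

Since $z\ge0$ is bounded in $C^2(D'')$, Taylor expansion along $-\nabla z$ gives $|\nabla z|\le C\sqrt z$ in $D'$. Hence $|\nabla F|\le CF/\sqrt z$ and $|\nabla^2F|\le CF/z$ there. As $z\ge Kh^2$, both $z$ and $F$ vary by a bounded factor on each remaining patch, and on that patch

$$\Big|\frac{F(x_i)}{I_hF}-1\Big|\le\frac{Ch}{\sqrt z},\qquad\Big|\frac{I_hF}{F}-1\Big|\le\frac{Ch^2}z.\tag{3.9}$$

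The function $x\mapsto(\sqrt x-1)^2$ is convex. Jensen's inequality and (3.9) give

$$\begin{aligned}\omega_i\big[z(\sqrt{\Lambda_h}-\sqrt F)^2\big](x_i)&\le(zF)(x_i)\int\varphi_i(\sqrt\varrho-1)^2\\&\le C\int\varphi_i\,z\big(\sqrt\Lambda-\sqrt{I_hF}\big)^2\\&\le C\int\varphi_i\Big[z(\sqrt\Lambda-\sqrt F)^2+h^4\frac Fz\Big].\end{aligned}$$

Also $\omega_i(F/z)(x_i)\le C\int\varphi_iF/z$. Summing over $i$ and using (3.5) and (2.5), we obtain $\mathcal H_h\le C(\delta^{3/2}+\mathcal H+\varepsilon_h/\delta)$.

To estimate $R_h$, let $\|w\|=1$ and $\psi_h=\mathcal G_hw$. Since $\sum_i\varphi_i(\psi_h(x_i)-\psi_h)=0$,

$$\int\Lambda_h\psi_h\,d\sigma_h-\int\Lambda\psi_h\,dx=\int\Lambda\sum_i\varphi_i\Big(\frac{F(x_i)}{I_hF}-1\Big)\big(\psi_h(x_i)-\psi_h\big)dx.$$

By (3.9), the modulus of this expression is at most $Ch^2\int\Lambda z^{-1/2}|\nabla\psi_h|$. Using $h\le\sqrt z$, (2.5) and (3.2), we bound it further by

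$$Ch^2\int\frac{\Lambda|\nabla\mathcal Gw|}{\sqrt z}+Ch\|\Lambda\|_{L^{3/2}}\|\nabla(\mathcal G-\mathcal G_h)w\|_{L^3}\le C\Big(\frac{h^2}\delta+h^{3/2}\delta^{-1/3}\Big).$$

With (3.6) and (3.8) this gives $\|R_h\|\le C(\delta^{3/2}+h^2/\delta)$. Now apply Lemma 3.1 and (2.4). $\square$

## 4 A-priori error estimates for two types of contact

The results of this section and the next hold for both quadratures. Lemma 2.3 and Theorems 3.2 and 3.3, with $\tilde g=g$, immediately give the following.

**Corollary 4.1** *Under Assumption 1.2 and for $k\ge2$, estimate (1.4) holds for all $h\le h_0$.*

If the density vanishes or blows up somewhere, we smooth and truncate it.

**Corollary 4.2** *Let Assumption 1.1 hold and $k\ge2$. There is $\tau\in(0,1/96)$, depending only on $\theta$, such that*

$$\|u-u_h^\mu\|\le C\big(\delta^{1+\tau}+\varepsilon_h/\delta\big)$$

*whenever $h\le h_0$, $\delta\le1$ and $\delta^{2+4\tau/3}\ge K\varepsilon_h$.*

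*Proof* Put

$$\tau=\theta/96,\qquad\rho=\delta^{1/16},\qquad\eta=\rho^\theta,\qquad T=\eta^{-1/3}=\delta^{-2\tau}.$$

Mollification in charts gives a smooth $g_\rho\ge0$ with

$$\|g-g_\rho\|_{L^1}\le C\eta,\qquad\|g_\rho\|_{L^p}\le C_p\ \ (p<2),\qquad\|g_\rho\|_{C^n}\le C\rho^{-2-n}\ \ (n\le2).$$

Choose

$$\tilde g=\eta+\frac{Tg_\rho}{T+g_\rho}.$$

Then $\|\tilde g\|_{L^{16/9}}\le C$, and the chain rule gives $\|\Phi\|_{C^2}\le C\eta^{-3}\rho^{-6}\le C\rho^{-8}=C\delta^{-1/2}$. So $\tilde g$ is admissible. From $\eta\le\tilde g\le2T$ and $\beta\ge3$ we get

$$\tfrac12\delta^{4\tau/3}\le\Phi\le\eta^{-2/3}.$$

In particular (3.4) holds once $K$ is doubled. Moreover,

$$|g-\tilde g|\le|g-g_\rho|+\eta+\frac{g_\rho^2}{T+g_\rho},\qquad\Phi\,\frac{g_\rho^2}{T+g_\rho}\le\frac{g_\rho^{2-2/\beta}}{T},$$

where the second inequality uses $\tilde g\ge Tg_\rho/(T+g_\rho)$. Hence

$$\int_\Gamma\Phi|g-\tilde g|\le C(\eta^{1/3}+T^{-1})\le C\delta^{2\tau}.$$

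By (2.6), $\mathcal H\le C\delta^{1+\tau}$, and the claim follows from (3.7). $\square$

## 5 Parameter adjustment

In both corollaries the discretization term decreases as $\mu$ grows. This leads to parameters much larger than $h^2$.

**Theorem 5.1** *Let $k\ge2$ and let $h$ be sufficiently small.*

(i) *Under Assumption 1.2, the choice $\mu=\varepsilon_h^{(4k-2)/(5k)}$ gives*

$$\|u-u_h^\mu\|\le Ch^{6/5}|\log h|^{3/5}.$$

(ii) *Under Assumption 1.1, with $\tau$ from Corollary 4.2, the choice $\delta^{2+3\tau/2}=\varepsilon_h$ gives*

$$\|u-u_h^\mu\|\le Ch^{1+\tau/5}.$$

*Proof* In (i) we have $\delta=\varepsilon_h^{2/5}$, and Corollary 4.1 applies. In (ii), Corollary 4.2 applies for small $h$ and gives the bound $C\varepsilon_h^{(1+\tau)/(2+3\tau/2)}$. Twice this exponent exceeds $1+\tau/5$. $\square$

For $k=2$, estimate (1.4) reads $\|u-u_h^\mu\|\le C(\mu+\varepsilon_h\mu^{-2/3})$, and one stops at $\mu\sim h^{6/5}$ up to a logarithm. By (3.1), the bounds of Theorem 5.1 also hold for the state error $\|y-\mathcal G_hu_h^\mu\|$. We do not claim that the exponent in (ii) is sharp.

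## 6 An example with matching lower bounds

In this section $k\ge1$ is arbitrary, $\mu\ge0$, and $\sigma_h$ is the trapezoidal rule.

**The problem.** Let $\Omega=(-1,1)^2$ and $\alpha=1$. Let $\Gamma\subset\Omega$ be a smooth simple closed curve containing $[-\frac12,\frac12]\times\{0\}$. With $t$ and $\chi$ as in Sect. 2, put

$$y=-\chi|t|^3/12,\qquad u=Ay.$$

Let $\overline y$ be smooth, equal to $t^2$ near $\Gamma$, and positive on $\overline\Omega\setminus\Gamma$. In distributions, $Au=-dS+f_0$ with $f_0\in L^\infty(\Omega)$. For $y_0=y+f_0$, condition (1.2) holds with $\lambda=dS$. Hence $u$ solves (1.1), and Assumption 1.2 is satisfied.

Fix $\delta_0\in(0,\frac18)$ so small that on $[-\frac38,\frac38]\times[-\delta_0,\delta_0]$ we have $y=-|x_2|^3/12$ and

$$s=s(x_2)=x_2^2+|x_2|^3/12.$$

**The meshes.** Let $h=2/N$ with $N$ odd. Divide $\Omega$ into squares of side $h$ and cut them along parallel diagonals. The nodes then have $x_2\in h(\mathbb Z+\frac12)$. Put

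$$r=\max\{h,\delta\},\qquad L=\begin{cases}r^{2/3}&\text{if }\delta\le h^{4/5},\\ \delta&\text{otherwise,}\end{cases}$$

and consider the disjoint squares $Q_i=(2iL,0)+(-L,L)^2$ with $i\in\mathbb Z$, $|2iL|\le\frac14$.

If $\delta>h^{4/5}$, leave the mesh unchanged. Otherwise call a vertical grid line *marked* if it meets the open middle third of some $Q_i$. On each marked line, bisect the edges whose midpoints satisfy $|x_2|\le\vartheta\delta$, joining each midpoint to the two opposite vertices. The constant $\vartheta=\vartheta(k)\in(0,1)$ is fixed below.

Every triangle has exactly one vertical edge. The resulting meshes $\mathcal T(h,\delta)$ are therefore conforming and quasi-uniform with absolute constants. Note that $\mathcal T(h,\delta)=\mathcal T(h,0)$ for $\delta\le h$.

Write

$$w=u_h^\mu-u,\qquad E=\|w\|+h^{3/2},\qquad e=(\mathcal G-\mathcal G_h)u,\qquad s_h=\overline y-\mathcal G_hu_h^\mu=s+e-\mathcal G_hw.$$

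The discrete optimality condition is $J_h'(u_h^\mu)+\mathcal G_h^*\lambda_h=0$ with $\lambda_h=\ell_h\sigma_h\ge0$. At the nodes, $\ell_h=\mu^ks_h^{-k}$ if $\mu>0$, and $\ell_hs_h=0$ if $\mu=0$.

**Lemma 6.1** *We have $\|\lambda_h-\lambda\|_{H^{-2}(\Omega)}\le CE$. If $\delta\le\delta_0$ and $h$ is small, there are a square $Q=Q_i$ and an affine function $\pi$ such that*

$$|\nabla\pi|\le CE,\qquad|\mathcal G_hw-\pi|\le CEL^{3/2}\ \text{ at the nodes in }Q,\tag{6.1}$$

$$\|\lambda_h-\lambda\|_{H^{-2}(Q)}\le CEL^{1/2}.\tag{6.2}$$

*The constants do not depend on $\vartheta$.*

*Proof* For $\varphi\in H^2_0(\Omega)$ with $\|\varphi\|_{H^2}=1$, define $f_h\in V_h$ by $\mathcal G_hf_h=I_h\varphi$. For $\psi_h\in V_h$,

$$(f_h,\psi_h)=a(I_h\varphi-\varphi,\psi_h)+(A\varphi,\psi_h),$$

so an inverse estimate gives $\|f_h\|\le C$. Since $\lambda_h$ is supported on nodes, the two optimality conditions yield

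$$\langle\lambda_h-\lambda,\varphi\rangle=\big(J'(u)-J_h'(u_h^\mu),f_h\big)+\int_\Gamma(\mathcal Gf_h-\varphi)\,dS.$$

The first term is $O(\|w\|+h^2)$. The function $\mathcal Gf_h-\varphi=(\mathcal G-\mathcal G_h)f_h+(I_h\varphi-\varphi)$ is $O(h^2)$ in $L^2$ and $O(h)$ in $H^1$, so its trace is $O(h^{3/2})$ in $L^2(\Gamma)$. This proves the first claim.

Now let $\zeta=\mathcal Gw$ and consider the four quantities

$$\|\zeta\|_{H^2(Q_i)},\qquad\|\nabla\zeta\|_{L^2(Q_i\cap\Gamma)},\qquad h^{-1}\max_{\text{nodes in }Q_i}|\mathcal G_hw-\zeta|,\qquad\|\lambda_h-\lambda\|_{H^{-2}(Q_i)}.$$

Their squares sum over $i$ to at most $CE^2$. For the third quantity this follows from $\|\mathcal G_hw-I_h\zeta\|\le Ch^2E$. There are at least $c/L$ squares, so on one of them all four quantities are at most $CEL^{1/2}$. This gives (6.2).

By the Bramble–Hilbert lemma and scaling, some affine $\pi$ satisfies

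$$\|\zeta-\pi\|_{L^\infty(Q)}+L^{1/2}\|\nabla(\zeta-\pi)\|_{L^2(Q\cap\Gamma)}\le CL|\zeta|_{H^2(Q)}.$$

Together with the first three bounds, this gives (6.1). $\square$

We also need the interior gradient estimate [14, Theorem 1.2]. For concentric discs with $B_{3R}\subset D$ and $R\ge Ch$, it gives

$$\|\nabla e\|_{L^\infty(B_R)}\le C\big(h|y|_{W^{2,\infty}(B_{3R})}+R^{-1}\|e\|_{L^\infty(B_{2R})}\big).$$

Centre the discs at the centre of $Q$ and take $R=h^{1/2}$. Since $|\nabla^2y|\le C|x_2|$ there, (3.3) bounds the right hand side by $Ch^{3/2}|\log h|$. If $\delta\le h^{4/5}$, then $L\le h^{8/15}$ and $Q\subset B_R$ for small $h$. In that case

$$\operatorname{osc}_Qe\le Ch^{61/30}|\log h|=o(h^2).\tag{6.3}$$

**Theorem 6.2** *For this example, the trapezoidal rule, $k\ge1$ and all sufficiently small $h=2/N$ with $N$ odd, the following hold.*

(i) *For every $\mu\ge0$, on the mesh $\mathcal T(h,\delta)$,*

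$$\|u-u_h^\mu\|\ge c\Big(\min\{\delta,1\}^{3/2}+\frac{h^2}{\max\{h,\delta\}}\Big)\ge ch^{6/5}.$$

(ii) *On the mesh $\mathcal T(h,0)$ we have $\|u-u_h^\mu\|\ge ch$ whenever $0\le\delta\le h$. If $k=1$, this holds for every $\mu\ge0$.*

*Proof* Since $h^{3/2}=o(h^{6/5})$, it suffices to prove these bounds for $E$. Below, $\eta>0$ is a small constant, and $h$ is small depending on $\eta$.

*Step 1: large parameters.* If $E\le1$, then $s_h\le C$. Testing $\lambda_h-\lambda$ with a fixed nonnegative bump supported away from $\Gamma$ gives $c\mu^k\le CE$. Thus $E\ge c\min\{1,\mu^k\}$ on each of our meshes. This proves (i) for $\delta>\delta_0$. It also proves (ii) for $k=1$ and $\mu=\delta>h$. The rest of (ii) is contained in (i).

*Step 2: $h^{4/5}<\delta\le\delta_0$.* Here $L=\delta$ and $h^2/\delta\le\delta^{3/2}$. Suppose that $E\le\eta\delta^{3/2}$. By (6.1) and $|e|\le C\varepsilon_h$, the nodal values of $s_h$ in $Q$ differ by at most $C\delta^2$.

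A fixed bump rescaled to $Q$ has $H^2$ norm at most $C/\delta$. For such a bump $\varphi$, (6.2) gives

$$|\langle\lambda_h-\lambda,\varphi\rangle|\le C\eta\delta.\tag{6.4}$$

A bump centred on $\Gamma$ shows that $\lambda_h(Q)\ge c\delta$. As $\sigma_h(Q)\le C\delta^2$, some node in $Q$ has $\ell_h\ge c/\delta$, that is, $s_h\le C\delta^2$. Consequently $s_h\le C\delta^2$ and $\ell_h\ge c/\delta$ at *all* nodes in $Q$. A bump supported in the upper half of $Q$ now has $\langle\lambda,\varphi\rangle=0$ and $\langle\lambda_h,\varphi\rangle\ge c\delta$. This contradicts (6.4) for small $\eta$.

*Step 3: $\delta\le h^{4/5}$; selection of two grid lines.* Here $\delta^{3/2}\le h^2/r$ and $L^{3/2}=r$. Suppose that $E\le\eta h^2/r$. By (6.1) and (6.3), at the nodes in $Q$,

$$s_h(x)=\tilde s(x_2)+m(x_1)+O(\eta h^2),\tag{6.5}$$

where $m$ is affine, $\tilde s(t)=s(t)-t\,\partial_2\pi$, and $|\partial_2\pi|\le C\eta h$. We have $\tilde s(0)=0$ and, for small $\eta$,

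$$t^2/2\le\tilde s(t)\le2t^2,\qquad|\tilde s'(t)|\le4|t|,\qquad\tilde s''(t)\ge2\qquad(h/2\le|t|\le L).\tag{6.6}$$

The hat function of a new midpoint has integral $h^2/3$. For functions supported in $Q$, the trapezoidal rule is therefore $h$ times a sum of one-dimensional rules, one for each vertical grid line. On unmarked and marked lines these are, respectively,

$$T_0[f]=h\sum_{n\in\mathbb Z}f\big((n+\tfrac12)h\big),\qquad T_1[f]=T_0[f]+\frac h3\sum_{|n|h\le\vartheta\delta}d_n[f],$$

where

$$d_n[f]=f(nh)-\tfrac12f\big((n-\tfrac12)h\big)-\tfrac12f\big((n+\tfrac12)h\big).$$

All weights of these rules lie in $[h/3,h]$, and $t=0$ is a node of $T_1$.

Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$. For a grid line $x_1=\xi$, let $M_\xi$ be its rule applied to $t\mapsto\psi(t/L)\ell_h(\xi,t)$.

Test (6.2) with $\psi_1(x_1)\psi(x_2/L)$, where $\psi_1$ is $\psi$ rescaled to one of the three thirds of $Q$. This gives

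$$h\sum_\xi\psi_1(\xi)M_\xi=\int\psi_1+O(EL^{-1/2})=h\sum_\xi\psi_1(\xi)+O(h^2/L+EL^{-1/2}).$$

Since $r/L\to0$, a weighted mean of the $M_\xi$ over each third equals $1+O(\eta h^2/r^2)$.

Choose a line $\xi_1$ in the middle third whose mass is at most the mean there. In each outer third choose a line whose mass is at least the mean there. As $m$ is affine, one of the two outer lines, say $\xi_0$, has $m(\xi_0)\ge m(\xi_1)$. Thus $\xi_1$ is marked, $\xi_0$ is unmarked, and

$$M_{\xi_1}\le1+C\eta h^2/r^2,\qquad M_{\xi_0}\ge1-C\eta h^2/r^2.\tag{6.7}$$

By (6.5) there is a number $m_1$ such that, at the nodes of these lines in $Q$,

$$s_h(\xi_1,t)\le\tilde s(t)+m_1,\qquad s_h(\xi_0,t)\ge\tilde s(t)+m_1-C\eta h^2.\tag{6.8}$$

Feasibility at the node $(\xi_1,0)$ gives $m_1\ge0$, and $m_1>0$ if $\mu>0$. The nodes of the line $\xi_0$ have $\tilde s\ge h^2/8$, so $s_h>0$ there. If $\mu=0$, this forces $M_{\xi_0}=0$, contrary to (6.7).

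*Step 4: comparison of the two lines for $\mu>0$.* Put $f(t)=\mu^k\psi(t/L)(\tilde s(t)+m_1)^{-k}$ for $t=0$ and for $|t|\ge h/2$. From (6.6)–(6.8),

$$T_1[f]\le1+\frac{C\eta h^2}{r^2},\qquad\Big(1+\frac{C\eta h^2}{h^2+m_1}\Big)T_0[f]\ge1-\frac{C\eta h^2}{r^2}.\tag{6.9}$$

In particular, $T_0[f]\ge\frac12$ and $T_1[f]\le2$.

By (6.6), $T_0[f]\le C\delta^\beta(h^2+m_1)^{-\beta/2}$. Hence $h^2+m_1\le C\delta^2$, and so $\sqrt{m_1}\le L/2$. The nodes of $T_1$ with $|t|\le\sqrt{m_1}$ have total weight at least $c\sqrt{m_1}$, which gives $T_1[f]\ge c\delta^\beta m_1^{-\beta/2}$. Altogether,

$$c_1\delta^2\le m_1\le h^2+m_1\le C\delta^2,\tag{6.10}$$

with $c_1>0$ depending only on $k$. Inserting this in (6.9) yields

$$T_1[f]-T_0[f]\le C\eta h^2/r^2.\tag{6.11}$$

We fix $\vartheta$ so that $36(k+1)\vartheta^2\le c_1$. By (6.6) and (6.10),

$$d_0[f]\ge\mu^k\big(m_1^{-k}-(m_1+h^2/8)^{-k}\big)\ge ch^2\delta^{-3}.$$

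If $0<|n|h\le\vartheta\delta$, then $h/2\le|t|\le\frac32\vartheta\delta$ on the edge with midpoint $nh$. There $\psi(t/L)=1$ and $(k+1)\tilde s'^2\le m_1$, so

$$-f''=k\mu^k(\tilde s+m_1)^{-k-2}\big[\tilde s''(\tilde s+m_1)-(k+1)\tilde s'^2\big]\ge c\delta^{-3}.$$

Hence $d_n[f]\ge ch^2\delta^{-3}$ for every $n$ with $|n|h\le\vartheta\delta$. There are at least $\vartheta\delta/h$ such integers, and therefore

$$T_1[f]-T_0[f]\ge c\vartheta h^2/\delta^2\ge c\vartheta h^2/r^2.$$

For small $\eta$ this contradicts (6.11). Thus $E>\eta h^2/r$, which completes the proof. $\square$

Part (i) shows that every a-priori rule $\mu=\mu(h)$, for any barrier order, has error at least $ch^{6/5}$ on some quasi-uniform family of meshes. The exponent in Theorem 5.1(i) is therefore optimal.

On the single family $\mathcal T(h,0)$, Theorems 5.1 and 6.2 give the following comparison for the example.

| Point of the discrete central path | Control error |
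|---|---|
| End point, $\mu=0$ | $\ge ch$ |
| $\mu\sim h^2$, any fixed $k\ge1$ | $\ge ch$ |
| Logarithmic barrier, any $\mu$ | $\ge ch$ |
| $k\ge2$, $\mu=\varepsilon_h^{(4k-2)/(5k)}$ | $\le Ch^{6/5}\lvert\log h\rvert^{3/5}$ |

These meshes are constructed for the purpose, and the end point may be more accurate on others. The upper bound in the last row holds on every quasi-uniform family.
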